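# Attrition Makes Optimal Recommendation Uncomputable, Even with Two Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

In departing bandits, a recommender serves a user of hidden type who may leave after a recommendation she does not click. For two types, two categories and certain departure, the optimal policy is known in closed form. Uncertain departure was left open. We show that it makes exact planning impossible in general. There is a single instance with two categories, finitely many types and rational parameters in which no computable policy is optimal. Its departure probabilities can be arbitrarily close to one. For the same click and departure probabilities, it is undecidable whether a given prior makes a fixed-arm policy optimal. The proof reduces planning to a pure stopping problem, so it also covers the classical discounted bandit with one unknown arm: under a finite prior, the Gittins index policy need not be computable. Finally, when all types and categories share one rational departure probability $\lambda>0$, computable optimal policies always exist if and only if $\lambda=1$.

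## 1 Introduction

A recommender system that meets an anonymous visitor must learn her tastes without driving her away. Ben-Porat et al. (2022) formalized this tension as *departing bandits*. For two user types, two categories, and users who leave at their first no-click, they proved that an optimal policy switches category at most once and can be found in constant time. Their learning algorithm rests on this description. They left open what happens when a user who does not click may stay.

Consider a news site with two sections that knows its population of readers exactly. Suppose that a reader who ignores an article gives the site a second chance at most once in a million times. One might expect the optimal policy to need only a small correction. We show that there may be no algorithm that implements it.

We prove three results.

- **Two categories (Theorem 10).** For every $\eta>0$, there is a two-category instance with all departure probabilities at least $1-\eta$ and no computable optimal policy. Whether personalization helps at all is undecidable, even when only the prior is given as input.
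- **One unknown arm (Theorem 8).** For every rational discount factor, some bandit with one known arm, one unknown arm and a finite prior has no computable optimal policy. The learner has no choice of experiment here and decides only when to stop.
- **A common departure probability (Theorem 11).** With any number of categories, computability holds at $\lambda=1$ and fails at every rational $\lambda\in(0,1)$.

The obstacle is that a bandit has almost nothing to program. It has no observable states, its hidden type never changes, and its belief updates commute. With two categories, the belief depends on just four counts, all of which only increase. We embed a universal computation in the geometry of these counts.

Section 2 defines the model. Section 3 constructs a stopping game that no algorithm plays optimally. Section 4 realizes this game with a single unknown arm, and Section 5 realizes it with two categories and click feedback. Appendix A treats a common departure probability, and Appendices B–D contain the remaining proofs.

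### 1.1 Related Work

The closest works are Ben-Porat et al. (2022) and Keinan and Ben-Porat (2025). The latter study certain departure with many types and categories. They prove that optimal policies of well-separated instances are eventually constant, and they give a branch-and-bound planner. Appendix A uses their observation that the value increases along an optimal trajectory. Kwon et al. (2022) study learning with latent types and a fixed horizon.

Bayesian bandits have well-known exact solutions, including Feldman's (1962) rule for a symmetric two-point prior and the index theorem of Gittins and Jones (1974). Section 4 concerns the simplest case of the latter.

Infinite-horizon planning in general POMDPs is undecidable (Madani, Hanks, and Condon 2003). Those reductions use probabilistic automata, whose hidden state moves. For models whose hidden component is fixed, the literature gives hardness results, qualitative decision procedures and approximation algorithms (Raskin and Sankur 2014; Chatterjee et al. 2025; Bordais and Raskin 2026). We know of no earlier undecidability result for a bandit with two arms and a finite prior. Nachbar and Zame (1996) exhibit uncomputable best responses in repeated games, but there the opponent is itself an arbitrary program.

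We borrow several tools. The arithmetic encoding of counter machines is due to Minsky (1967) and Conway (1972). Our board is in the spirit of the geometric simulations of Asarin, Maler, and Pnueli (1995). Penalizing a violated equation $\ell=0$ through the convexity of $2^\ell+2^{-\ell}$ follows an idea of Daviaud et al. (2018). Appendix A uses the simulation of zero tests by priorities in Petri nets (Hack 1976).

## 2 Departing Bandits

An instance has $M$ types, $K$ categories, a prior $\mathbf q$, click probabilities $P_{a,x}\in(0,1)$ and departure probabilities $\Lambda_{a,x}\in(0,1]$. A user of type $x\sim\mathbf q$ who is shown category $a$ does one of three things:

- she *clicks* and stays, with probability $P_{a,x}$;
- she *skips* (does not click, but stays), with probability $S_{a,x}=(1-P_{a,x})(1-\Lambda_{a,x})$;
- she *departs*, with probability $d_{a,x}=1-P_{a,x}-S_{a,x}>0$.

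A *history* $h$ lists the categories shown so far, each with its click or skip. The *weight* $w_x(h)$ is $q_x$ times the probability of these responses under type $x$. A policy maps histories to categories, possibly at random, and its return $V^\pi$ is the number of clicks. The fixed-arm policy $\pi^a$ earns $f_{a,x}=P_{a,x}/d_{a,x}$ in expectation from type $x$.

A policy is *optimal* if it maximizes $\mathbb E[V^\pi]$. Sessions have geometric tails, so optimal policies exist and obey Bellman's principle at every history they reach with positive probability. A policy is *computable* if some algorithm, given a history, approximates its choice probabilities to any requested precision. The algorithm may be tailored to the instance, and its running time is unrestricted.

We use the following form of the standard performance-difference identity.

**Lemma 1.** *For every $\mathbf b\in\mathbb R^M$ and every deterministic policy $\pi$,*
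$$\mathbb E[V^\pi]=\sum_x q_xb_x+\sum_{h}\sum_x w_x(h)\,d_{\pi(h),x}\,\bigl(f_{\pi(h),x}-b_x\bigr),$$
*where $h$ ranges over the histories consistent with $\pi$.*

**Corollary 2.** *Let $b_x\ge\max_a f_{a,x}$ for all $x$. Category $a'$ is not optimal at weights $\mathbf w$ if, for some category $a$,*
$$\sum_x w_x(b_x-f_{a,x})<\sum_x w_x\,d_{a',x}(b_x-f_{a',x}).$$

### 2.1 Example

Take two types $x,y$ and two categories. Let $P_{1,x}=P_{2,y}=0.9$, $P_{2,x}=P_{1,y}=0.1$, $\Lambda\equiv1/2$ and $q_x=3/4$. Each response multiplies the odds of the two types by $9$ or $1/9$, so one type is always at least three times as likely as the other. A disliked category causes departure with probability $0.45$, and $3\cdot0.45>1$. By Corollary 2, the optimal policy always serves the likelier type.

On a run of skips, this policy recommends $1,2,1,2,\dots$ forever. Skips therefore let an optimal policy execute a loop, which the single-switch policies of the certain-departure case cannot do.

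## 3 A Stopping Game with Exponential Payoffs

This section builds the game used in Sections 4 and 5. Fix disjoint recursively enumerable sets $\mathcal A,\mathcal B\subseteq\mathbb N$ that are *recursively inseparable*: no decidable set contains $\mathcal A$ and avoids $\mathcal B$ (see Rogers 1967).

### 3.1 The Board

We first express membership in these sets through an arithmetic map.

**Lemma 3.** *There are an integer $B\ge2$, a map $g:\mathbb Z\to\mathbb Z$, a $B$-periodic labeling $s:\mathbb Z\to\{0,1,2\}$ and a computable sequence of positive integers $N_n$ with the following properties.*

1. *For each $0\le r<B$ there is a rational $m_r>1$ with $g(N)=m_rN$ for all $N\equiv r\pmod B$. Both $m_rB$ and $m_rr$ are integers.*
2. *We have $s(N_n)=0$. The labels of $g(N_n),g^2(N_n),\dots$ are*
   - *all at least $1$, and not all $1$, if $n\in\mathcal A$;*
   - *all at most $1$, and not all $1$, if $n\in\mathcal B$;*
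   - *all equal to $1$ otherwise.*

Fix a prime $Q>\max_r m_rB$. For $N=Bj+r$ with $0\le r<B$, put
$$E(N)=Qj+r,\qquad \omega(N)=2^{3E(N)+4N}.$$
The map $E$ is strictly increasing, and $E(0)=0$.

A *point* is a triple $z=(t,v,y)\in\mathbb Z^3$. If $3\mid t$, we also use the coordinates $[u,v,\mathrm{ht}]$, where
$$u=\frac t3-v,\qquad \mathrm{ht}=y-u-v-\Bigl\lfloor\frac{u+2}{4}\Bigr\rfloor-\Bigl\lfloor\frac{v+2}{5}\Bigr\rfloor .$$
We call $\mathrm{ht}$ the height. The *board* $Z$ consists of the following points, all with $3\mid t$, where $N$ ranges over $\mathbb Z$.

| Part | Points |
|---|---|
| Columns | $[u,v,0]$ with $4\mid u$ |
| Rows | $[u,v,2]$ with $5\mid v$ |
| Gate $N$ | $[4E(N)-1,\ 5N,\ 1]$ |
| Exits | $[4E(N),\ 5g(N)-1,\ 1]$ and $[0,\ 5N-1,\ 1]$ |

A *round* is a triple $(i,j_1,j_2)\in\{0,1\}^3$. It adds $(3,\,i,\,j_1+j_2)$ to $(t,v,y)$. A *path* is a finite sequence of rounds.

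The board is a cobweb diagram of $g$. Rows pass over columns, and one can move between them only at gates and exits.

**Lemma 4.** *Let $N\ge1$.*

1. *One can compute a path inside $Z$ from the origin to gate $N$ that meets no other gate.*
2. *If a path inside $Z$ starts at gate $N$ and meets another gate, the first one it meets is gate $g(N)$. Exactly $\omega(g(N))/(16\,\omega(N))$ paths inside $Z$ lead from gate $N$ to gate $g(N)$.*

### 3.2 The Payoffs

An *exponential sum* is a finite list of terms
$$G(t,v,y)=\sum_x c_x\,\alpha_x^t\beta_x^v\gamma_x^y,$$
with nonzero rational $c_x$ and positive rational $\alpha_x,\beta_x,\gamma_x$. We do not merge like terms. Write $G=G_+-G_-$, where $G_+$ collects the positive terms. Each term will become a user type.

**Lemma 5.** *There is a rational $\xi>1$ such that, for every $\zeta\in(0,1)$, there are an exponential sum $G$ and numbers $\kappa>0$, $\psi\in(0,1)$ with the following properties.*

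1. *Every term satisfies $\alpha_x(1+\beta_x)\le\zeta$ and $\alpha_x(1+\gamma_x)\le\zeta$.*
2. *$G$ vanishes on $Z$ outside the gates, and*
$$G(\text{gate }N)=\frac{\kappa}{\omega(N)}\Bigl(s(N)\psi^N-\tfrac1{16}\psi^{g(N)}\Bigr).$$
3. *At every point with $t\ge0$ we have $G_+\le\xi G_-$. If the point is outside $Z$, then $G_+\le\xi^{-5}G_-$.*

In the *stopping game*, a player at $z\in Z$ may stop, or collect $G(z)$ and see one more round. Outside $Z$ she must stop. Formally, a *rule* from $z$ is a prefix-closed set of paths from $z$ inside $Z$. Its payoff is the sum of $G$ over the endpoints of these paths. Probabilities are absorbed into $G$. The sum converges absolutely, because paths of length $k$ contribute at most $\zeta^{3k}(G_++G_-)(z)$.

Stopping at once pays $0$. Let $C(z)$ be the supremum of the payoffs of nonempty rules, that is, the value of continuing at $z$.

Each gate charges a fee, and the next gate refunds that fee multiplied by its label. The payoffs therefore telescope.

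**Lemma 6.** *$C(\text{gate }N_n)$ is positive if $n\in\mathcal A$, negative if $n\in\mathcal B$, and zero otherwise.*

Call a player who starts at the origin *faithful* if she continues with probability $1$ wherever $C>0$ and with probability $0$ wherever $C<0$, on every path that she reaches inside $Z$.

**Lemma 7.** *No faithful player is computable.*

## 4 Single Unknown Arm

We first consider the classical one-armed bandit. A known arm pays $1/2$. An unknown arm yields i.i.d. rewards from one of finitely many distributions, drawn once from a prior. Rewards are discounted by $\delta$. In recommendation terms, one category is new, feedback is a rating, and users leave at the constant rate $1-\delta$. The *Gittins index* is the smallest payoff of the known arm at which never pulling the unknown arm is optimal.

**Theorem 8.** *For every rational $\delta\in(0,1)$ there is such a bandit, with rational parameters and rewards in $\{0,\frac19,\dots,1\}$, that has no computable optimal policy. In this fixed bandit it is undecidable, given the rewards observed so far, whether the Gittins index exceeds $1/2$.*

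*Proof.* Apply Lemma 5 with $\zeta^3\le\delta/4$ and $1-\zeta^3>\xi^{-5}$. Identify the eight rounds with the rewards $\frac19,\dots,\frac89$. Each term $x$ defines a distribution that gives round $(i,j_1,j_2)$ probability $\alpha_x^3\beta_x^i\gamma_x^{j_1+j_2}/\delta$. These probabilities total at most $1/4$. The remaining mass goes to reward $1$ if $c_x>0$, and to reward $0$ if $c_x<0$.

Let $\mu_x$ be the mean of this distribution. Then
$$A_x=\bigl(\mu_x-\tfrac12\bigr)\Bigl(1+\frac{\delta}{1-\delta}\Pr\nolimits_x[\text{reward }1]\Bigr)$$
has the sign of $c_x$. Set $q_x=\nu c_x/A_x$, where $\nu>0$ normalizes the prior.

Measure value in excess of always using the known arm. Pulling the known arm leaves the belief unchanged and multiplies the excess by $\delta$. Hence an optimal policy must pull the unknown arm if the best excess from doing so is positive, and must not pull it if that excess is negative.

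After reward $1$, all remaining types have $\mu_x>1/2$, so pulling forever is optimal. The factor $A_x$ accounts for this continuation. After reward $0$, stopping is optimal. A history consisting only of rounds and ending at $z$ has discounted likelihood $\alpha_x^t\beta_x^v\gamma_x^y$. One more pull therefore contributes $\nu G(z)$.

If $z\notin Z$, this pull and all later ones contribute at most
$$\nu\Bigl(\frac{G_+(z)}{1-\zeta^3}-G_-(z)\Bigr)<0.$$
Optimal policies thus stop outside $Z$, and the best excess from pulling at $z\in Z$ is $\nu C(z)$. Every optimal policy is therefore faithful, and Lemma 7 gives the first claim.

At gate $N_n$, the index exceeds $1/2$ exactly when $n\in\mathcal A$, by Lemma 6. The set $\mathcal A$ is undecidable, and Lemma 4 supplies a history leading to this gate. ∎

## 5 Two Categories

We return to departing bandits. Feedback is now binary, no response rules out a type, and the recommender may interleave the categories as it likes. There is also no spare outcome with which to set the sign of each term.

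We encode a round as the responses to the recommendations $1,2,2$, writing $1$ for a skip and $0$ for a click. A small tilt of the probabilities sets the signs and cancels over each round. The same tilt makes it unprofitable to recommend Category 1 out of turn.

### 5.1 The Instance

Fix a rational $\eta>0$ small enough that $(1-\eta)\xi>1$. Apply Lemma 5 with $\zeta=\eta/\xi^2$. For each term $x$, let $\sigma_x\in\{\pm1\}$ be the sign of $c_x$, and create a type with
$$P_{1,x}=\xi^{2\sigma_x}\alpha_x,\quad S_{1,x}=P_{1,x}\beta_x,\qquad P_{2,x}=\xi^{-\sigma_x}\alpha_x,\quad S_{2,x}=P_{2,x}\gamma_x .$$
Then $P_{a,x}+S_{a,x}\le\eta$, so $\Lambda_{a,x}=d_{a,x}/(1-P_{a,x})$ lies in $[1-\eta,1)$.

We have $f_{1,x}/f_{2,x}=\xi^{3\sigma_x}d_{2,x}/d_{1,x}$ and $\xi^{-1}<d_{2,x}/d_{1,x}<\xi$. Therefore
$$A_x=d_{1,x}(f_{1,x}-f_{2,x})$$
has sign $\sigma_x$. Set $q_x=\nu c_x/A_x>0$, where $\nu$ normalizes the prior.

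### 5.2 Characterizing the Optimal Policies

Suppose a history $h$ shows Category $a$ exactly $n_a$ times, with $v$ skips of Category 1 and $y$ skips of Category 2. Define its *position* and *offset* by
$$z(h)=(n_1+n_2,\,v,\,y),\qquad o(h)=2n_1-n_2 .$$
By Lemma 1 with $b_x=f_{2,x}$, the advantage of a policy over $\pi^2$ is the sum of
$$\Gamma(h)=\sum_xw_x(h)A_x=\nu\Bigl(\xi^{o(h)}G_+(z(h))-\xi^{-o(h)}G_-(z(h))\Bigr)\tag{1}$$
over the histories at which it recommends Category 1.

Let $U_a(h)$ be the largest such sum, from $h$ onward, among continuations that start with Category $a$. A category is optimal at $h$ exactly when it maximizes $U_a(h)$. Call $h$ *aligned* if $o(h)=0$ and $z(h)\in Z$.

**Lemma 9.** *If $o(h)\le2$ and $h$ is not aligned, then $U_1(h)<0\le U_2(h)$. If $h$ is aligned, then $U_1(h)=\nu C(z(h))$ and $U_2(h)=0$.*

### 5.3 Uncomputability

**Theorem 10.** *For every $\eta>0$ there is a departing bandits instance with $K=2$, finitely many types, rational parameters in $(0,1)$ and all $\Lambda_{a,x}\ge1-\eta$, such that:*

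1. *No computable policy, deterministic or randomized, is optimal.*
2. *With $P$ and $\Lambda$ fixed, no algorithm decides, given a rational prior, whether the fixed-arm policy $\pi^2$ is optimal. In particular, it is undecidable whether the optimal expected return exceeds a given rational number.*

*Proof.* Decrease $\eta$ if necessary and take the instance of Section 5.1. View a policy as a player who continues when it recommends $1,2,2$, and stops otherwise.

By Lemma 9, an optimal policy at an aligned history must choose Category 1 if $C>0$ and Category 2 if $C<0$. After choosing Category 1 it sees offsets $2$ and then $1$, so it must complete the round. It is therefore faithful, and Lemma 7 proves the first claim.

For the second claim, use Lemma 4 to compute an aligned history $h_n$ that ends at gate $N_n$. Take the posterior at $h_n$, which is rational, as the new prior. For this prior, $\pi^2$ is suboptimal exactly when $U_1(h_n)>0$. By Lemmas 6 and 9, this holds exactly when $n\in\mathcal A$. The final statement follows because $\mathbb E[V^{\pi^2}]$ is a computable rational number. ∎

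## 6 Conclusions and Discussion

Uncertain departure rules out any effective description of optimal policies for general departing bandits, already with two categories. The underlying difficulty is deciding when to stop experimenting, which is why it also affects the Gittins index policy.

These results concern exact optimality. Truncating the horizon gives a computable policy within any prescribed additive error, so they imply no regret lower bound. They show that a general learning algorithm cannot be built, as in the two-type case, on an effective characterization of the exact optimum.

Two questions remain open. Our two-category instance has a large constant number of types, so it does not settle exact planning for $M=K=2$. Its departure probabilities also depend on the type and the category. Appendix A removes this dependence at the cost of more categories, and we do not know whether both restrictions can be met at once.

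## References

- Asarin, E.; Maler, O.; and Pnueli, A. 1995. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*.
- Ben-Porat, O.; Cohen, L.; Leqi, L.; Lipton, Z. C.; and Mansour, Y. 2022. Modeling attrition in recommender systems with departing bandits. *AAAI*. arXiv:2203.13423.
- Bordais, B.; and Raskin, J.-F. 2026. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.
- Chatterjee, K.; Doyen, L.; Raskin, J.-F.; and Sankur, O. 2025. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.
- Conway, J. H. 1972. Unpredictable iterations. *Proceedings of the Number Theory Conference*, Boulder.
- Daviaud, L.; Jurdziński, M.; Lazić, R.; Mazowiecki, F.; Pérez, G. A.; and Worrell, J. 2018. When are emptiness and containment decidable for probabilistic automata? arXiv:1804.09077.
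- Feldman, D. 1962. Contributions to the "two-armed bandit" problem. *Annals of Mathematical Statistics*.
- Gittins, J. C.; and Jones, D. M. 1974. A dynamic allocation index for the sequential design of experiments. *Progress in Statistics*.
- Hack, M. 1976. *Petri Net Languages*. MIT technical report.
- Keinan, G.; and Ben-Porat, O. 2025. Churn-aware recommendation planning under aggregated preference feedback. arXiv:2507.04513.
- Kwon, J.; Efroni, Y.; Caramanis, C.; and Mannor, S. 2022. Tractable optimality in episodic latent MABs. arXiv:2210.03528.
- Madani, O.; Hanks, S.; and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*.
- Nachbar, J. H.; and Zame, W. R. 1996. Non-computable strategies and discounted repeated games. *Economic Theory*.
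- Raskin, J.-F.; and Sankur, O. 2014. Multiple-environment Markov decision processes. *FSTTCS*.
- Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability*.

## Appendix A. Extension: A Common Departure Probability

Here and in Appendix C we use Minsky's (1967) theorem in the following form. There is a deterministic two-counter machine $\mathcal M$ that, started with counters $(2^n,0)$, reaches *accept* iff $n\in\mathcal A$ and reaches *reject* iff $n\in\mathcal B$. Each instruction is a jump, an increment, or a test that branches on whether a counter is positive and decrements it if so. We let *accept* and *reject* loop forever, and we assume that the start state is never revisited.

**Theorem 11.** *Let $\lambda\in(0,1]$ be rational. Every rational instance with $\Lambda\equiv\lambda$ has a computable optimal policy if and only if $\lambda=1$.*

### A.1 Certain Departure

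For $\lambda=1$, a policy is a sequence of categories. We show that some optimal sequence is eventually constant, and hence computable.

Take an optimal sequence $(a_j)$, and let $I$ be the set of categories that occur infinitely often. A tail using only $I$ is optimal for its posterior. Discard the types of probability zero and those whose click probability is constant on $I$, since they contribute equally to all sequences over $I$. If no type remains, we can replace the tail by a constant one. Otherwise the tail is optimal for the reduced instance with categories $I$, and we derive a contradiction.

In the reduced instance, let $\mathbf b_j$ be the posterior at step $j$. Let $p_j$ and $\mathrm{Var}_j$ be the mean and variance of $P_{a_j,x}$ under $\mathbf b_j$, and let $W_j$ be one plus the optimal return from $\mathbf b_j$. Put $\epsilon=1-\max P$. Then $W_j=1+p_jW_{j+1}\le1/\epsilon$.

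Compare with $\pi^{a_j}$. Since $1/(1-p)-p^2$ is convex on $[0,1)$, we get $W_j\ge 1/(1-p_j)+\mathrm{Var}_j$. Hence
$$p_j(W_{j+1}-W_j)=(1-p_j)W_j-1\ge\epsilon\,\mathrm{Var}_j .$$
It follows that $W_j$ converges, that $p_j=(W_j-1)/W_{j+1}$ converges, and that $\sum_j\mathrm{Var}_j<\infty$.

Let $c$ be the least nonzero difference between entries of $P$. For independent $x,x'\sim\mathbf b_j$,
$$\|\mathbf b_{j+1}-\mathbf b_j\|_1\le\frac{\mathbb E|P_{a_j,x}-P_{a_j,x'}|}{p_j}\le\frac{2\,\mathrm{Var}_j}{c\min P}.$$
Thus $\mathbf b_j$ converges. For a type $x$ with positive limiting probability, $P_{a_j,x}=p_j\,b_{j+1}(x)/b_j(x)$ converges. So its click probability is constant on $I$, a contradiction.

### A.2 Uncertain Departure

Now let $\lambda<1$.

**Rules.** Take two copies of $\mathcal M$ that share the counters $c_1,c_2$. Write each instruction as *rules*, each of which decrements a set $N_r$ of counters and increments a set $I_r$. A test becomes an *early* rule that decrements the counter and a *late* rule for the zero branch. Every other instruction becomes one late rule. A new start state has two early rules $r_1,r_2$, which enter copies 1 and 2 without changing the counters.

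**A token game.** We use three groups of *places*:

- phase 0: the set $Y$, with a place $y_r$ for each rule;
- phase 1: a single place $\star$;
- phase 2: the set $X$, with a place $z_s$ for each state, together with $c_1,c_2$.

At tick $k=0,1,\dots$, every place of phase $k\bmod3$ receives a token. A category $a$ is specified by a set $D_a$ of places. It is *enabled* if each of them holds a token, and *firing* it removes the oldest token from each.

A rule $r$ from state $s$ to state $s'$ gives two categories:

- $\mathrm{test}_r$ uses $(Y\setminus\{y_r\})\cup\{z_s\}\cup N_r$, and also $\star$ if $r$ is late;
- $\mathrm{update}_r$ uses $\{y_r\}\cup(X\setminus\{z_{s'}\})\cup(\{c_1,c_2\}\setminus I_r)$, and also $\star$ if $r$ is early.

We add two *bonus* categories. They use $D_{\mathrm{test}_r}\setminus\{\star\}$, where $r$ is the loop at *accept* in copy 1 or the loop at *reject* in copy 2.

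Suppose that just before a phase-0 tick, $z_s$ holds one token, the counters hold their values, and all other places are empty. Assume that $s$ is neither the new start state nor one of the two bonus states.

At phase 0, only the early test at $s$ can be enabled, and it is enabled exactly when its counter is positive. If it is absent or disabled, the late test at $s$ is the only enabled category at phase 1. Once $\mathrm{test}_r$ fires, $X$ is empty and only $y_r$ is marked in $Y$. Since $|X|,|Y|\ge3$, nothing is enabled until phase 2, when only $\mathrm{update}_r$ is. Firing it restores the invariant for the next configuration and leaves nothing enabled.

Thus the game simulates the machine, with exactly one enabled category at each firing. At the new start state, exactly $\mathrm{test}_{r_1}$ and $\mathrm{test}_{r_2}$ are enabled. At a bonus state, the bonus category is the only one enabled at phase 0.

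**The instance.** The types are the places and one extra type $u$, making $M$ types in all. Choose an integer $\varrho>2M/\lambda$, and define $p$ by $p/(1-p)=\varrho^3$. For each category above, set $P_{a,x}=1-p$ if $x\in D_a$, and $P_{a,x}=p$ otherwise.

Add a *loader* category. Its click probability is $1-\sigma$ for $u$, $\sigma'$ for $c_1$, and $\sigma$ for all other places. We require
$$\sigma'<\sigma<1-p,\qquad\sigma(1-\sigma)=\varrho^3\sigma'(1-\sigma').$$
Arbitrarily small rational solutions are given by $\sigma'=(m-\varrho^3)/(m^2-\varrho^3)$ and $\sigma=m\sigma'$, for rational $m$ slightly above $\varrho^3$.

For a place $x$, let $e_x$ be the arrival tick of its oldest token, or of its next token if it is empty. Firing $a$ adds $3$ to $e_x$ for each $x\in D_a$. Initially $e_x=-1$ for the start state, $e_x=2-3k$ for a counter of value $k$, and $e_x$ is the phase of $x$ otherwise. We say that weights *represent* a configuration if, up to a common factor, $w_x=\varrho^{e_x}$ for places and $w_u=\sigma$.

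The prior gives $u$ weight $1$ and place $x$ weight $\varrho^{e_x}/(1-P_{\mathrm{loader},x})$, computed for the initial configuration with empty counters and then normalized.

We apply Corollary 2 with $b_x=\varrho^3/\lambda$ for places and $b_u=(1-\sigma)/(\sigma\lambda)$. Put $\Delta=(\varrho^3-\varrho^{-3})/\lambda\ge\varrho/\lambda$.

**Loading.** Suppose that only the loader has been shown, with at least as many clicks as skips. Then $w_x\le2\varrho^2w_u$ for every place. For $a$ the loader, the left side of Corollary 2 is at most $2M\varrho^5w_u/\lambda$. For any other $a'$, the right side is at least $(1-p)\bigl((1-\sigma)/\sigma-\varrho^3\bigr)w_u$.

For small $\sigma$, the loader is therefore the only optimal choice. After $k$ click-skip pairs and one more skip, the weights represent the initial configuration with counters $(k,0)$.

**Simulation.** Consider a category $a$ other than the loader, with $w_u=\sigma$. Suppose that for some $k\ge-1$, all weights in $D_a$ are at most $\varrho^k$, while every other set $D_{a'}$ contains a weight of at least $\varrho^{k+1}$.

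The left side of Corollary 2 is then at most
$$(M-1)\varrho^k\Delta+1/\lambda\le M\varrho^k\Delta .$$
For every $a'\ne a$, including the loader, the right side is at least $(\lambda/2)\varrho^{k+1}\Delta$, which is larger. So $a$ is uniquely optimal. In particular, this holds whenever $a$ is the only enabled category at tick $k$.

Up to a common factor, a click on $a$ divides the weights in $D_a$ by $\varrho^3$, and a skip multiplies them by $\varrho^3$. The hypothesis persists while clicks are at least as numerous as skips. Hence an optimal policy repeats $a$ until skips lead by one, at which point $a$ has fired.

**The first decision.** Let $\mathbf w$ represent the initial configuration with counters $(2^n,0)$. The same estimate excludes every category except $\mathrm{test}_{r_1}$ and $\mathrm{test}_{r_2}$. After a click on either of them, the estimate with $k=-1$ forces its repetition until the weights return to a multiple of $\mathbf w$.

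Swapping the copies preserves $\mathbf w$, so the two tests have equal immediate rewards and equal contributions from a first click. Their comparison therefore reduces to that of the optimal values $V(\mathbf w^1)$ and $V(\mathbf w^2)$ after a first skip. Without the bonus categories, these two values would equal a common number $V^0$, by symmetry.

Let $n\in\mathcal A$. Copy 2 never enables a bonus category, so $V(\mathbf w^2)=V^0$. In copy 1, every optimal policy uses a bonus category with positive probability, so $V(\mathbf w^1)>V^0$. Every optimal policy thus chooses $\mathrm{test}_{r_1}$. For $n\in\mathcal B$, it chooses $\mathrm{test}_{r_2}$ by the same argument.

Every optimal policy reaches each of these decisions with positive probability. A computable optimal policy would therefore separate $\mathcal A$ from $\mathcal B$. ∎

## Appendix B. Departing Bandits: Proofs from Section 2

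*Proof of Lemma 1.* The expected return is $\sum_h\sum_xw_x(h)P_{\pi(h),x}$. Each user departs exactly once almost surely, so $\sum_hw_x(h)d_{\pi(h),x}=q_x$. Multiply the second identity by $b_x$, sum over $x$, subtract it from the first, and use $P_{a,x}=d_{a,x}f_{a,x}$. ∎

*Proof of Corollary 2.* Apply Lemma 1 from the weights $\mathbf w$. All terms in the sum over histories are nonpositive. A policy that starts with $a'$ therefore falls short of $\sum_xw_xb_x$ by at least the right side. The policy $\pi^a$ falls short by exactly the left side. ∎

## Appendix C. The Stopping Game: Proofs from Section 3

### C.1 The Board

*Proof of Lemma 3.* Assign distinct primes $p_i>5$ to the states of $\mathcal M$, and let $B=6\prod_ip_i$. Encode state $i$ with counters $(k_1,k_2)$ by any number $p_i2^{k_1}3^{k_2}5^e$. The residue $r$ of this number modulo $B$ determines the state and which counters vanish.

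A step of the machine multiplies the code by $(p_{i'}/p_i)2^{e_1}3^{e_2}$, where $e_1,e_2\in\{-1,0,1\}$. The denominator of this factor divides both $B$ and $r$. Let $m_r$ be this factor times a power of $5$ large enough that $m_r>1$.

Give label $0$ to the residues of the start and reject states, label $2$ to those of the accept state, and label $1$ to those of all other states. For residues that are not divisible by exactly one $p_i$, take $m_r=5$ and label $1$. Finally, put $N_n=p_{\mathrm{start}}2^{2^n}$. ∎

*Proof of Lemma 4.* A round increases exactly one of $u,v$ by one. Call it *special* if it raises $u$ to a value $\equiv2\pmod4$ or raises $v$ to a value $\equiv3\pmod5$.

An ordinary round changes the height by $j_1+j_2-1\in\{-1,0,1\}$. The change $0$ arises in two ways, and each other change arises in one way. A special round changes the height by $j_1+j_2-2$, and the change $0$ arises in one way.

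No round leads from a column to a row, since the height cannot rise by $2$. No round leads from a row to a column either. Such a round would have to be special, but a special round from a row ends with $u\equiv2\pmod 4$.

Gates have $(u\bmod4,\,v\bmod5)=(3,0)$, and exits have $(0,4)$. Comparing residues leaves exactly the following moves inside $Z$.

| From | Coordinate raised | To |
|---|---|---|
| Row | $u$ | the same row, or a gate at the new $(u,v)$ |
| Gate | $u$ | the column or the row through the new $(u,v)$ |
| Column | $v$ | the same column, or an exit at the new $(u,v)$ |
| Exit | $v$ | the row or the column through the new $(u,v)$ |

For part 1, follow column $0$ from the origin, take the exit $[0,5N-1,1]$, and follow row $5N$ to its gate.

For part 2, note that each row has exactly one gate, and column $4E(N)>0$ has exactly one exit. A path that passes this gate or exit and remains on, or returns to, the same row or column never meets another gate. The only route from gate $N$ to another gate therefore follows column $4E(N)$, its exit, and row $5g(N)$. This route exists because $g(N)>N$ and $E(g(N))>E(N)$.

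The route contains $3\bigl(E(g(N))-E(N)\bigr)+4\bigl(g(N)-N\bigr)$ ordinary rounds. Four of them change the height, and each of the others can be realized in two ways. This gives the stated count. ∎

### C.2 The Payoffs

*Proof of Lemma 5.*

**Step 1: linear equations for the board.** Let $L=60y-25t+3v$. Then $L\equiv-t\pmod3$. If $3\mid t$, then
$$L=60\,\mathrm{ht}+\Bigl(60\Bigl\lfloor\frac{u+2}4\Bigr\rfloor-15u\Bigr)+\Bigl(60\Bigl\lfloor\frac{v+2}5\Bigr\rfloor-12v\Bigr).$$
Thus $L$ is a function of $(u\bmod4,\,v\bmod5,\,\mathrm{ht})$. It also determines this triple, since $L\equiv u\pmod4$ and $L\equiv3v\pmod5$. So the rows form four level sets of $L$ in $\mathbb Z^3$, and the columns form five.

The level set $L=75$ is $\{[4a-1,5b,1]:a,b\in\mathbb Z\}$. Since $\gcd(B,Q)=1$, the gates with $N\equiv r\pmod B$ are exactly its points with $B(a-r)=Q(b-r)$.

The level set $L=72$ is $\{[4a,5b-1,1]:a,b\in\mathbb Z\}$. Since $\gcd(m_rB,Q)=1$, the exits are exactly its points that satisfy $a=0$, or $m_rB(a-r)=Q(b-m_rr)$ for some $r$.

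In both cases, $a$ and $b$ are rational affine functions of $(t,v,y)$. After clearing denominators, $Z$ is a union of $k=2B+10$ pieces, each of which is the set of integer zeros of at most two integer affine forms.

**Step 2: a penalty off the board.** Define
$$F=\prod_{\text{pieces}}\ \sum_{\text{forms }\ell\text{ of the piece}}\bigl(2^\ell+2^{-\ell}-2\bigr),$$
expanded without merging terms. Then $F\ge0$, and $F$ vanishes on $Z$. The sum $F_++F_-$ is the same product with $+2$ in place of $-2$. It is at least $1$, so $F_+\ge1/2$.

Off $Z$, every factor of $F$ is at least $1/2$. Changing $-2$ to $+2$ adds at most $8$ to a factor, and so multiplies it by at most $17$. Hence $F_-\le(1-c)F_+$ off $Z$, where $c=17^{-k}$. Fix a rational $\xi>1$ with $\xi^{-5}>1-c$. This choice does not depend on $\zeta$.

**Step 3: the gate values.** At gate $N=Bj+r$, we have
$$t=12E(N)+15N-3,\qquad v=5N,\qquad y=5E(N)+6N .$$
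Put $J=12Q+15B$ and $L'=B(5y-6v)-5Qv$. At this gate,
$$t=Jj+27r-3,\qquad L'=25(B-Q)r,\qquad\omega(N)=2^{9t-v-21y+27}.$$

On $Z$, the form $L$ takes finitely many values and equals $75$ only at gates. On gates, $L'$ takes one distinct value for each residue. Lagrange interpolation therefore gives a rational polynomial in $2^L$ and $2^{L'}$ that equals $1$ on the gates of residue $r$ and $0$ on the rest of $Z$. Multiply it by $2^{-(9t-v-21y+27)}$, and call the resulting exponential sum $R_r$.

Let $\theta\in(0,1)$ be rational, and put $\psi=\theta^J$. On the gates of residue $r$, the functions $\psi^N$ and $\psi^{g(N)}$ are rational multiples of $\theta^{Bt}$ and $\theta^{m_rBt}$, respectively. So for suitable rationals $a_r,a_r'$, the exponential sum
$$H=\sum_rR_r\cdot\bigl(a_r\theta^{Bt}-a_r'\theta^{m_rBt}\bigr)$$
satisfies property 2 with $\kappa=1$.

**Step 4: combining the two.** Let $\bar R=1+\sum_r\bigl((R_r)_++(R_r)_-\bigr)$. Its terms are positive and do not depend on $\theta$. Define
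$$G=\kappa H-\theta^t\bar RF .$$
Property 2 holds because $F$ vanishes on $Z$.

In each term, $\beta_x$ and $\gamma_x$ do not depend on $\theta$, while $\alpha_x$ is a constant times a positive integer power of $\theta$. Choosing $\theta$ small gives property 1.

With $\theta$ fixed, there is a constant $C_0$ such that $H_+\le C_0\theta^t\bar R$ whenever $t\ge0$. We have $G_+=\kappa H_++\theta^t\bar RF_-$ and $G_-\ge\theta^t\bar RF_+$. Hence
$$\frac{G_+}{G_-}\le2C_0\kappa+\frac{F_-}{F_+}.$$
The last ratio is at most $1$ everywhere and at most $1-c$ off $Z$. A small rational $\kappa$ gives property 3. ∎

### C.3 The Value of the Game

*Proof of Lemma 6.* Write $N^{(i)}=g^i(N_n)$, $s_i=s(N^{(i)})$ and $\varepsilon_i=16^{-i}\psi^{N^{(i)}}$, and put $\varepsilon_\infty=0$.

By Lemma 4, the only gates reachable from gate $N_n$ are the gates $N^{(i)}$. Exactly $16^{-i}\omega(N^{(i)})/\omega(N_n)$ paths inside $Z$ lead to gate $N^{(i)}$. Let $\phi_i$ be the fraction of them that belong to a given nonempty rule. The rule is prefix-closed, and all paths to one gate have equally many extensions to the next. Hence $1=\phi_0\ge\phi_1\ge\cdots$.

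By Lemma 5, the payoff of the rule is
$$\frac{\kappa}{\omega(N_n)}\sum_{i\ge0}\phi_i\,(s_i\varepsilon_i-\varepsilon_{i+1}).$$
This sum is a convex combination of the partial sums
$$\Sigma_k=\sum_{i<k}(s_i\varepsilon_i-\varepsilon_{i+1})=\sum_{1\le i<k}(s_i-1)\varepsilon_i-\varepsilon_k,\qquad1\le k\le\infty,$$
where we used $s_0=0$. The rule that never stops inside $Z$ attains $\Sigma_\infty$.

If $n\in\mathcal A$, then $\Sigma_\infty>0$. If $n\in\mathcal B$, every $\Sigma_k$ is negative and $\Sigma_k\to\Sigma_\infty<0$, so the supremum is negative. Otherwise $\Sigma_k=-\varepsilon_k$, and the supremum is zero. ∎

*Proof of Lemma 7.* Given $n$, compute the path of Lemma 4 from the origin to gate $N_n$. Let $p_n$ be the product of the player's probabilities of continuing at all points of this path, including the gate.

The function $G$ vanishes at every point of the path before the gate. So $C$ at each such point is at least $C$ at the next point. If $n\in\mathcal A$, then $C>0$ along the whole path by Lemma 6, and $p_n=1$. If $n\in\mathcal B$, the player does not continue at the gate, and $p_n=0$.

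For a computable player, we could approximate $p_n$ to within $1/4$ and compare the result with $1/2$. This would decide a set that contains $\mathcal A$ and avoids $\mathcal B$, which is impossible. ∎

## Appendix D. Two Categories: Proofs from Section 5

*Proof of Lemma 9.* Recommending Category 2 forever shows that $U_2(h)\ge0$. Write (1) as $\Gamma=\Gamma_+-\Gamma_-$, so that
$$\frac{\Gamma_+(h)}{\Gamma_-(h)}=\xi^{2o(h)}\,\frac{G_+(z(h))}{G_-(z(h))}.$$

Suppose that $o(h)\le2$ and $h$ is not aligned. We claim that this ratio is at most $1/\xi$.

- If $o(h)\le-1$, Lemma 5 bounds it by $\xi^{-2}\cdot\xi$.
- If $o(h)\in\{0,1,2\}$, then $z(h)\notin Z$. For offset $0$ this is the hypothesis. For offsets $1$ and $2$, the first coordinate $t=3n_1-o(h)$ is not divisible by $3$. Lemma 5 then bounds the ratio by $\xi^4\cdot\xi^{-5}$.

Every type stays with probability at most $\eta$ in each iteration. Under any continuation, the histories $k$ steps after $h$ therefore have total $\Gamma_+$ at most $\eta^k\Gamma_+(h)$. Since $(1-\eta)\xi>1$,
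$$U_1(h)\le\frac{\Gamma_+(h)}{1-\eta}-\Gamma_-(h)<0 .$$
This proves the first statement.

Now let $h$ be aligned. After Category 2, the offset is negative. By the first statement, an optimal continuation keeps choosing Category 2, which keeps the offset negative. Hence $U_2(h)=0$.

After Category 1, the offset is $2$. An optimal continuation must then choose Category 2 twice, completing a round and returning to offset $0$. If the new position is outside $Z$, it chooses Category 2 forever. If the new position is inside $Z$, it either does the same or starts another round.

Continuations of this form correspond exactly to the nonempty rules from $z(h)$. By (1), each round started at a point $z$ contributes $\nu G(z)$. Therefore $U_1(h)=\nu C(z(h))$. ∎
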